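# Neural Clustering with a Parity Sketch and a Move-to-Front List

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the clustering theorem of Hitron, Lynch, Musco and Parter (ITCS 2020) for stochastic spiking neural networks. Our network hashes its input to a few random parities and looks up the result in a move-to-front list. One neuron occasionally resets the network, which keeps noise from accumulating. The only probabilistic tools needed are the inequalities of Chebyshev and Hoeffding.

The proof also improves the bounds. The processing time and the closeness parameter become absolute constants. For $k$ clusters at relative distance $\Delta$, memory duration $t_m$ and failure probability $\delta$, the network has $O((k+\Delta^{-1/2})\log(t_m/\delta))$ auxiliary neurons. The count printed in the original theorem omits that network's memory layer, whose size grows with $k$. We show that a term linear in $k$ cannot be avoided.

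**Keywords and phrases** spiking neural networks, clustering, sketching, move-to-front, short-term memory

## 1 Introduction

Consider a spiking network with $n$ input neurons and $k$ output neurons that watches an endless stream of binary patterns. The patterns seen in any $t_m$ consecutive rounds fall into at most $k$ well-separated clusters. The network should name the cluster of the current pattern by firing a single output, and it should use these names consistently throughout each such period. Over longer periods clusters may drift, vanish and be replaced, so names have to be reused.

Hitron, Lynch, Musco and Parter [4] introduced this *neural clustering problem* as a model of compression and short-term memory in the brain. They solved it with a network whose size and processing time do not depend on $n$. The purpose of this paper is to prove their theorem by a much shorter argument.

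### 1.1 Our Results

**The Neural Clustering Problem.** We restate the definitions of [4]. As in that paper, all *patterns* are vectors in $\{0,1\}^n$ with the same number $p\ge1$ of ones, and the network may depend on $p$. The relative distance of two patterns is then the metric
$$\mathcal{RD}(X,Y)=\|X-Y\|_1/p .$$
Rounds are numbered from $0$, and $Z_t$ is the input pattern in round $t$. A *window* consists of $t_m$ consecutive rounds. A *presentation* is a maximal interval of rounds on which the input is constant. If a presentation starts in round $i$, its rounds from $i+t_p$ onward are called *settled*.

▶ **Definition 1** (Clustering Input Condition [4]). *An input sequence is* well-behaved *if:*

- *Each window has at most $k$ patterns, its* centers*, at pairwise relative distance at least $\Delta$, such that each input in the window is within relative distance $\Delta/\alpha$ of a center.*
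- *After each change, the input stays fixed for at least $t_p$ further rounds.*

▶ **Definition 2** (Clustering Network [4]). *A network* solves the clustering problem *if, for each fixed well-behaved sequence and each fixed window $W$, the following holds with probability at least $1-\delta$. The presentations that meet $W$ can be assigned outputs so that:*

1. *The output assigned to a presentation is the only output that fires in its settled rounds, throughout $W$ and the $t_p$ rounds following $W$.*
2. *Presentations of patterns at relative distance at least $\Delta$ get different outputs.*
3. *Presentations of patterns at relative distance at most $\Delta/\alpha$ get the same output.*

The probability is over the random weights and the random firing. Item 1 makes the time horizon of the guarantee explicit. Some finite horizon is necessary, since a stochastic neuron almost surely does not fire forever. Our proof gives any longer finite horizon with the same number of neurons.

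Throughout, $0<\Delta\le2$ and $0<\delta\le1/2$, and logarithms in asymptotic bounds are read as at least $1$.

▶ **Theorem 3.** *For all $n,p,k,t_m,\delta,\Delta$ there is a network with*
$$O\big((k+\Delta^{-1/2})\log(t_m/\delta)\big)$$
*auxiliary neurons that solves the clustering problem with closeness parameter $\alpha=20$ and persistence time $t_p=O(1)$. The same holds for all larger values of $\alpha$ and $t_p$.*

Writing $\Lambda=\log(t_m/\delta)$, the bounds compare as follows.

| | Network of [4] | Theorem 3 |
|---|---|---|
| Closeness $\alpha$ | $O(\log^4(1/\Delta))$ | $20$ |
| Persistence $t_p$ | $O(\Delta^{-1}\log^2(1/\Delta)\,\Lambda)$ | $O(1)$ |
| Neurons for compression | $O(\Delta^{-3/2}\log^3(1/\Delta)\log(1/\delta)\,\Lambda)$ | $O(\Delta^{-1/2}\Lambda)$ |
| Neurons for memory | $\Omega(k\,\Delta^{-1/2}\log(1/\Delta)\,\Lambda)$ | $O(k\Lambda)$ |

**The Dependence on $k$.** The neuron count printed in [4, Theorem 3] is the third row alone. The network built there also contains the neurons of the fourth row [4, Theorem 14 and Section 5.1]. Our theorem is within the total of the two rows for every $k$. It is within the printed count whenever $k=O(\Delta^{-3/2}\log^3(1/\Delta)\log(1/\delta))$. For unrestricted $k$, no network achieves the printed count:

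▶ **Proposition 4.** *If $n\ge2kp$, $\delta\le1/(2k)$ and $t_m\ge(k+1)(t_p+1)$, then every network that solves the clustering problem has at least $k-O(\log k)$ auxiliary neurons.*

Indeed, for $\Delta=1/4$, $\delta=1/(2k)$ and $t_m=k^2$, the printed bounds would give $t_p=O(\log k)$ with $O(\log^2k)$ auxiliary neurons, contradicting Proposition 4. The original statement must therefore be read with its memory layer counted, and Theorem 3 implies it in that form for all parameters. Proposition 4 is proved in Appendix A and plays no part in the proof of Theorem 3.

**Outline of the Proof.** Random parities reveal which inputs of a window share a cluster (Section 3). A move-to-front list turns this information into consistent names, *whatever records it held when the window began* (Section 4). So nothing has to expire, and the memory needs no timers. Both steps are constant-depth threshold circuits. We close them into a loop, and a single reset neuron reduces the noisy loop to the noiseless one (Section 5).

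### 1.2 Comparison to Previous Work

#### 1.2.1 Clustering in Spiking Networks

We know of no proof of the clustering theorem other than the original one. From it we keep the plan of first compressing the input and then consulting a memory, as well as the use of delay chains.

The compression in [4] is a chi-squared random projection followed by winner-take-all competition. Its analysis needs density estimates, bounds on gaps between order statistics, collision bounds, and the estimation of firing rates. Lemma 6 takes the place of all of these. The memory in [4] uses randomly decaying modules, together with circuits that erase partial memories and settle races between outputs. We replace that analysis by the invariant in Lemma 7.

The original design has aims beyond the theorem. Its first two layers model the olfactory circuit of the fruit fly, and its memory releases an unused output after $\Theta(t_m)$ rounds. The clustering problem asks for neither, and we reproduce neither. Our network reassigns an old output at the moment a new cluster takes it.

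#### 1.2.2 Connections to Sketching and Caching

Testing Hamming distance with parities of sparse random subsets is due to Kushilevitz, Ostrovsky and Rabani [6]. Computing a parity as an alternating sum of threshold gates is classical; see [3]. Hitron, Musco and Parter [5] implement linear sketches and random parities in spiking networks for other streaming tasks.

Move-to-front and least-recently-used replacement are standard [13], and our invariant is a form of the stack property of the latter [8]. Versions with approximate matches are known as similarity caching [1, 11, 12]. The closest to our rule is SIM-LRU of Pandey et al. [12], which selects the *nearest* stored key if it is within a threshold. We select the *first* key within the threshold, so a stale record can never take precedence over a current one.

#### 1.2.3 Connections to Automata and Space Lower Bounds

Running a finite automaton on threshold neurons goes back to McCulloch and Pitts [9]. Duplicating neurons to separate signs, scaling weights to suppress noise, and restarting at random times are also familiar devices. Recovery from faults in the present model was studied for winner-take-all networks in [7]. Proposition 4 adapts the counting bound for perfect hashing [2, 10], treating neurons as bits of memory as in [5]. Our contribution is the combination of these tools into a short proof.

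## 2 Computational Model and Preliminaries

**The SNN Model.** We use the model of [4]. A *spiking neural network* (SNN) has input, output and auxiliary neurons, real edge weights $w(u,v)$, and biases $\beta(v)\ge0$. No edge enters an input neuron. Every neuron obeys the *sign rule*: its outgoing weights are all nonnegative (it is excitatory) or all nonpositive (it is inhibitory).

Write $v^t=1$ if $v$ fires in round $t$, and $v^t=0$ otherwise. The input neurons fire according to $Z_t$. Every other neuron $v$ is silent in round $0$. In round $t\ge1$ it fires, independently of the others given the past, with probability
$$\frac1{1+e^{-\mathrm{pot}(v,t)/\lambda}},\qquad\text{where}\quad \mathrm{pot}(v,t)=\sum_u w(u,v)\,u^{t-1}-\beta(v). \tag{1}$$
The temperature $\lambda>0$ may have any given value.

**Threshold Networks.** Let $[E]$ be $1$ if the condition $E$ holds and $0$ otherwise. A *threshold gate* computes $[\sum_i w_ix_i\ge\theta]$ for integers $w_i,\theta$. One gate computes any AND or OR of literals, and three gates compute the XOR of two bits.

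A *threshold network* is the deterministic counterpart of an SNN. It obeys the sign rule, has integer weights and positive integer thresholds $\theta(v)$, and evolves by $v^t=[\sum_u w(u,v)u^{t-1}\ge\theta(v)]$.

▶ **Observation 5.** *In designing a threshold network that starts with all non-input neurons silent, we may use arbitrary integer thresholds and ignore the sign rule for auxiliary neurons. This costs a factor of two in the number of auxiliary neurons.*

**Proof.** If $\theta(v)\le0$, add $c=1-\theta(v)$ to the weight from every input neuron to $v$, and add $cp$ to $\theta(v)$. The threshold is now positive. Exactly $p$ inputs fire in each round, so $v$ behaves as before.

Next, replace each auxiliary neuron by an excitatory and an inhibitory twin with the same threshold and incoming edges. Let each outgoing edge leave the twin of the appropriate sign. By induction on rounds, both twins behave like the original. ◀

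**Concentration.** We use Hoeffding's inequality in the following form. The average of $\ell$ independent $\{0,1\}$-valued variables exceeds its mean by $\varepsilon$ or more with probability at most $e^{-2\varepsilon^2\ell}$, and the same bound holds for deviations below the mean.

**Clusters.** Let $\alpha\ge20$, and fix a window of a well-behaved sequence together with its centers. Group the input patterns of the window into at most $k$ *clusters* by their nearest center. By the triangle inequality, any two of these patterns satisfy
$$\mathcal{RD}(X,Y)\le0.1\Delta\ \text{ if they share a cluster},\qquad \mathcal{RD}(X,Y)\ge0.9\Delta\ \text{ otherwise}. \tag{2}$$

## 3 Layer 1: A Parity Sketch

The first layer maps a pattern $X$ to a *sketch* $h(X)\in\{0,1\}^\ell$, where $\ell=\lceil50\ln(t_m^2/\delta)\rceil$. Two strings in $\{0,1\}^\ell$ *match* if they differ in at most $\ell/4$ positions.

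**Layer Description.** Let $\eta=\frac12(1-e^{-2/(\Delta p)})$, so that $\eta p\le1/\Delta$. Choose sets $S_1,\dots,S_\ell\subseteq\{1,\dots,n\}$ by putting each index in each set independently with probability $\eta$. Let $N_b(X)=\sum_{i\in S_b}X(i)$, and let $J$ be the set of integers within distance $\sqrt{40/\Delta}$ of $\eta p$. For $b=1,\dots,\ell$ define
$$g_{b,j}=[N_b(X)\ge j]\quad(j\in J),\qquad h_b(X)=\Big[\sum_{j\in J}(-1)^{j-\min J}\,g_{b,j}\ge1\Big]. \tag{3}$$
This is a threshold circuit of depth two with $O(\Delta^{-1/2}\ell)$ gates. Only the gates $g_{b,j}$ read $X$, and they do so with weights $0$ and $1$.

**Layer Analysis.**

▶ **Lemma 6** (Sketches Identify Clusters). *Fix a window. With probability at least $1-\delta/2$, for all input patterns $X,Y$ of the window, $h(X)$ matches $h(Y)$ if and only if $X$ and $Y$ share a cluster.*

**Proof.** Fix $X$, $Y$ and $b$. The count $N_b(X)$ is binomial with mean $\eta p$ and variance at most $1/\Delta$. By Chebyshev's inequality it lies outside $J$ with probability at most $1/40$, and so does $N_b(Y)$.

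When $N_b(X)\in J$, the sum in (3) is $1-1+1-\cdots$ with $N_b(X)-\min J+1$ terms, so $h_b(X)$ is the parity of that number. Hence, outside an event of probability at most $0.05$, the bits $h_b(X)$ and $h_b(Y)$ differ exactly when $N_b(X)+N_b(Y)$ is odd. That happens when $S_b$ contains an odd number of the $d=\|X-Y\|_1$ indices where $X$ and $Y$ differ, which has probability
$$\frac{1-(1-2\eta)^d}{2}=\frac{1-e^{-2\,\mathcal{RD}(X,Y)/\Delta}}{2}.$$
By (2), this is at most $0.1$ within a cluster and at least $(1-e^{-1.8})/2>0.4$ across clusters. So $\Pr[h_b(X)\ne h_b(Y)]$ is at most $0.15$ in the first case and at least $0.35$ in the second.

Both bounds are at distance $0.1$ from $1/4$, and the sets $S_b$ are independent. By Hoeffding's inequality the pair $X,Y$ is misjudged with probability at most $e^{-\ell/50}\le\delta/t_m^2$. The window has at most $t_m^2/2$ pairs of distinct patterns, and a union bound finishes the proof. ◀

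## 4 Layer 2: Mapping via Move-to-Front

The second layer turns sketches into output names.

**Layer Description.** We keep a list of $k$ *records* $R_i=(y_i,a_i)$, each with a *key* $y_i\in\{0,1\}^\ell$ and a *label* $a_i\in\{1,\dots,k\}$. Initially $y_i=0^\ell$ and $a_i=i$. A *request* $z\in\{0,1\}^\ell$ is served as follows.

> Select the first record whose key matches $z$, or the last record if no key matches. Let $a$ be its label. Remove that record, insert $(z,a)$ at the front, and answer $a$.

Whatever the requests are, the labels remain a permutation of $1,\dots,k$.

With labels written in binary, the following formulas compute the answer $a$, its indicator bits $o_1,\dots,o_k$, and the new list $R'_1,\dots,R'_k$. Operations on labels and records are bitwise.
$$
\begin{aligned}
m_i&=[\,\|y_i-z\|_1\le\ell/4\,]\ \ (i<k), & m_k&=1,\\
e_i&=m_1\vee\dots\vee m_{i-1}\ \ (i>1), & e_1&=0,\\
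a&=\textstyle\bigvee_i\,(m_i\wedge\neg e_i\wedge a_i), & o_j&=[a=j],\\
R'_i&=(e_i\wedge R_i)\vee(\neg e_i\wedge R_{i-1})\ \ (i>1),\qquad & R'_1&=(z,a).
\end{aligned}\tag{4}
$$
Here $e_i$ says that the selected record precedes position $i$. Each $m_i$ with $i<k$ is a threshold of $\ell$ XORs, and each $o_j$ is an AND of literals. So (4) is a threshold circuit of constant depth with $O(k(\ell+\log k))$ gates.

**Layer Analysis.**

▶ **Lemma 7** (Consistent Labels). *Consider a run of consecutive requests, colored with at most $k$ colors so that two of them match if and only if they have the same color. Then two of them get the same answer if and only if they have the same color, regardless of the requests that preceded the run.*

**Proof.** We maintain the following invariant, which is vacuous at the start of the run.

> If $c$ colors have appeared so far, the first $c$ records correspond one-to-one to these colors. The key of a color's record is a request of that color, and its label has been the answer to every request of that color.

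Suppose the next request has a color that has already appeared. Among the first $c$ records it matches that color's record and no other. That record is therefore selected, and it moves to the front with its label unchanged.

Suppose instead that the color is new. Then $c<k$, and the request matches none of the first $c$ records. The selected record is a later match or the last record, so it lies beyond position $c$. It moves to the front and becomes the record of the new color, followed by the $c$ earlier ones.

The invariant is preserved in both cases. The lemma follows because different records have different labels. ◀

## 5 The Complete Network

We assume $k\le t_m$, so that $\log k=O(\ell)$. This loses nothing, since a window has at most $t_m$ clusters. If $k>t_m$, we use a list of $t_m$ records, and in Lemma 8 we give the surplus outputs threshold $1$ and no incoming edges.

### 5.1 Network Description

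We first connect the two circuits into a deterministic network that serves one request every $D$ rounds.

▶ **Lemma 8** (The Noiseless Network). *There are an absolute constant $D$ and a threshold network $G$ with $O((k+\Delta^{-1/2})\ell)$ auxiliary neurons with the following property. Suppose that all non-input neurons are silent in round $r$. Call $r,r+D,r+2D,\dots$ the* sampling rounds*, and run the list from its initial state on the requests $h(Z_r),h(Z_{r+D}),\dots$. If the request of sampling round $s$ has answer $j$, then output $q_j$ is the only output that fires in each of the rounds $s+D+2,\dots,s+2D+1$.*

**Proof.** Together, (3) and (4) form a constant-depth circuit that maps a list and a pattern to the new list and the bits $o_j$. We represent each list by its XOR with the initial list. This only adds negations, and it makes the initial list the all-zero string.

By inserting copy gates, arrange the circuit in a constant number $D\ge2$ of levels. Level $1$ reads the arguments and contains the gates $g_{b,j}$. Every later level reads only the level before it, and level $D$ holds all the results. The size grows by a constant factor.

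*The loop.* Make every gate a neuron. Level $1$ reads the pattern from the input neurons, and it reads the list from the neurons of level $D$ that hold the new list. For any round $s$, level $i$ in round $s+i$ takes the values that the circuit computes from $Z_s$ and the list held in round $s$. In round $r$ the list neurons are silent, so they hold the initial list. By induction, for every sampling round $s$, level $D$ holds the correct new list and bits $o_j$ in round $s+D$.

*The outputs.* Add a clock $c_1,\dots,c_D$. Neuron $c_1$ fires if none of $c_1,\dots,c_{D-1}$ fired in the previous round, and $c_{i+1}$ copies $c_i$. Then $c_D$ fires exactly in rounds $r+D,r+2D,\dots$.

For each $j$ add a chain of $D$ neurons. The first computes $o_j\wedge c_D$, and each of the others copies its predecessor. Let $q_j$ be the OR of this chain. An answer $j$ for sampling round $s$ sends one spike along the chain in rounds $s+D+1,\dots,s+2D$. It therefore makes $q_j$ fire in rounds $s+D+2,\dots,s+2D+1$. These intervals are disjoint for different $s$, and no other spikes enter the chains.

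All edges leaving input neurons have nonnegative weight, and no edges leave the outputs. Observation 5 now gives $G$. ◀

### 5.2 Network Dynamics under Noise

Scaling the weights makes errors rare, but in an infinite execution they still occur, and an error may corrupt the labels or the clock. We therefore restart the network at random times. Restarts will be rare compared with the length of a window, and errors will be much rarer than restarts.

▶ **Lemma 9** (Random Reset). *For every threshold network $G$ and every integer $T\ge1$ there is an SNN, with one additional auxiliary neuron, that has the following property. Fix an input sequence and an interval $I=[t^-,t^+]$ of at most $T$ rounds. With probability at least $1-\delta/2$ there is a round $r\le t^-$ such that the non-input neurons of $G$ are silent in round $r$ and follow the rule of $G$ in rounds $r+1,\dots,t^+$.*

**Proof.** Let $M$ be the number of non-input neurons of $G$, and set
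$$\gamma=\frac{\delta}{6T},\qquad L=\Big\lceil\frac{\ln(6/\delta)}{\gamma}\Big\rceil,\qquad K=2\lambda\ln\frac{6M(L+T)}{\delta}.$$
Add an inhibitory neuron $\rho$ with no incoming edges and bias $\lambda\ln(1/\gamma-1)\ge0$. By (1), it fires independently with probability $\gamma$ in each round $t\ge1$. Connect $\rho$ to each non-input neuron $v$ of $G$, with weight equal to minus the total positive weight entering $v$. Since thresholds are positive, the threshold rule now silences all these neurons in the round after $\rho$ fires. In all other rounds it is the rule of $G$.

Multiply every weight by $K$, and give each such $v$ the bias $K(\theta(v)-1/2)>0$. Its potential is at least $K/2$ when the threshold rule tells it to fire, and at most $-K/2$ otherwise. Call a violation of that rule a *fault*. By (1), a given neuron has a fault in a given round with probability at most $e^{-K/(2\lambda)}$.

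Each of the following events has probability at most $\delta/6$:

- $\rho$ fires during $I$. The probability is at most $T\gamma$.
- $t^->L$, and $\rho$ is silent throughout $[t^--L,\,t^--1]$. The probability is at most $(1-\gamma)^L$.
- A fault occurs during $[t^--L,\,t^+]$. The probability is at most $M(L+T)e^{-K/(2\lambda)}$.

Suppose none of them occurs. Let $r$ be the round following the last spike of $\rho$ before $t^-$, or let $r=0$ if there is no such spike. Then $t^--L\le r\le t^-$, so $[r,t^+]$ contains no fault and no spike of $\rho$. The non-input neurons of $G$ are silent in round $r$, because of the reset or because $r=0$. They then follow the rule of $G$ through round $t^+$. ◀

### 5.3 Correctness

**Proof of Theorem 3.** Let $\alpha\ge20$ and $t_p\ge2D+1$. Apply Lemma 9, with $T=t_m+2t_p$, to the network of Lemma 8. The resulting SNN has the claimed size.

Fix a well-behaved sequence and a window $W$. Let $I$ consist of the rounds at distance at most $t_p$ from $W$. With probability at least $1-\delta$, the conclusions of Lemma 6 for $W$ and of Lemma 9 for $I$ both hold. Assume that they do. Then, from some round $r\le\min I$ to the end of $I$, the SNN agrees with the execution described in Lemma 8.

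The presentations that meet $W$ together form an interval of rounds, and this interval contains the same patterns as $W$. Color the requests sampled in it by their clusters. By Lemma 6, this coloring satisfies the hypothesis of Lemma 7. So each sampled cluster receives a single label, and different clusters receive different labels. Give distinct unused labels to any clusters of $W$ that were not sampled. Assign to each presentation the output labeled by its cluster. Items 2 and 3 of Definition 2 now follow from (2).

For item 1, let $P$ be a presentation that meets $W$, and let $t$ be a settled round of $P$ lying in $W$ or in the $t_p$ rounds following it. Then $[t-t_p,t]\subseteq P\cap I$. In particular, the $D$ consecutive rounds $t-2D-1,\dots,t-D-2$ lie in $P$, and none of them precedes $r$. One of them is therefore a sampling round $s$. By Lemma 8, the only output firing in round $t$ is the one given by the answer to $h(Z_s)$. This is the output assigned to $P$. ◀

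## A Additional Proof: The Dependence on $k$

**Proof of Proposition 4.** Suppose the network has $A$ auxiliary neurons. Fix an ordered set $U$ of $2k$ patterns with disjoint supports. Their pairwise relative distance is $2\ge\Delta$.

For a $k$-element set $S\subseteq U$ and a pattern $X\in S$, consider the sequence that presents the members of $S$ in order, for $t_p+1$ rounds each, and then presents $X$ forever. It is well-behaved, with centers $S$. Its first $k$ blocks end in round $\tau=k(t_p+1)-1$, and round $\tau'=\tau+t_p+1$ still lies in the first window.

Realize the randomness of the network by its weights and by one independent uniform number in $[0,1]$ for each neuron and round. A neuron fires when its number is below the probability in (1). Call $S$ *good* if the conclusion of Definition 2 holds on the first window for all $k$ choices of $X\in S$. Each $S$ is good with probability at least $1-k\delta\ge1/2$. We may therefore fix the randomness so that at least $\frac12\binom{2k}{k}$ sets are good. The network is now deterministic.

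Let $C_S$ be the firing state of all neurons in round $\tau$. It does not depend on $X$. For good $S$, the input in this state is a member of $U$ and exactly one output fires. So $C_S$ takes at most $2k\cdot k\cdot2^A$ values on good sets.

Given a state $C$, let $U_j(C)$ be the set of $X\in U$ with the following property: if the network is in state $C$ in round $\tau$ and is shown $X$ afterwards, then $q_j$ is the only output firing in round $\tau'$. The sets $U_1(C),\dots,U_k(C)$ are disjoint.

If $S$ is good, its members receive $k$ different outputs at the ends of the first $k$ blocks. Whichever member is shown after round $\tau$ receives its own output again in round $\tau'$. So $S$ consists of exactly one element from each $U_j(C_S)$. By the inequality of arithmetic and geometric means, at most $\prod_j|U_j(C)|\le2^k$ good sets share a state $C$. Hence
$$2k^2\cdot2^A\cdot2^k\ \ge\ \frac12\binom{2k}{k}\ \ge\ \frac{4^k}{2(2k+1)},$$
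which gives $A\ge k-\log_2\big(4k^2(2k+1)\big)$. ◀
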